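# Minimax Rates for Eliciting Quadratic and Polynomial Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a nonlinear performance metric be learned from an expert who cannot resolve differences below $\epsilon_\Omega$? For quadratic metrics of $q$ predictive rates, the existing bound on the coefficient error is of order $q^{3/2}\epsilon_\Omega^{1/4}$, after $\tilde O(q^2)$ pairwise comparisons. We reduce it to order $q\,\epsilon_\Omega$ with the same order of queries, and determine the minimax error as a function of the noise, the dimension, the query budget and the conditioning. We also treat polynomial metrics of any fixed degree $D$. With no regularity assumption, their preference order is recovered over the whole feasible set up to a margin $O(q^{D/2}\epsilon_\Omega)$, which is optimal up to logarithms for polynomial budgets. On a ball, reaching a small margin $\kappa$ above this level takes $\Theta(q^D\log(1/\kappa))$ queries for quadratic or convex metrics, and $\Theta(q^D\log(1/\kappa)+\kappa^{-1/3})$ queries for general metrics of degree $D\ge3$.

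## 1 Introduction

*If an expert's comparisons of classifiers are slightly imprecise, how imprecise must the elicited metric be?* Metric Elicitation (ME) infers a user's performance metric from pairwise preferences. Hiranandani's thesis [1] develops this framework up to quadratic metrics, which arise in class-imbalanced learning, distribution matching and fairness. Its guarantee for Quadratic Performance Metric Elicitation (QPME) [1, Theorem 6.1], also in [2], is that $O(q^2\log(1/\epsilon))$ queries give

$$\|a-\hat a\|_2=O\Big(q\big(\epsilon+\sqrt{\varrho+\epsilon_\Omega/\varrho}\big)\Big),\qquad \|B-\hat B\|_F=O\Big(q^{3/2}\big(\epsilon+\sqrt{\varrho+\epsilon_\Omega/\varrho}\big)\Big).\tag{1}$$

Here $\varrho$ is the radius on which the metric is treated as linear. No choice of $\varrho$ brings the noise term below $\epsilon_\Omega^{1/4}$. Higher degrees are outlined in [1] without a guarantee.

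We avoid linearization. We match a small set of classifiers to nearly indifferent points on one segment. This confines the metric to a space whose dimension is at most its degree, where a cutting-plane search finishes the task.

**Contributions and organization.**

- We elicit the preference order of any polynomial metric on any compact convex query space, with error linear in the noise (Section 3, Theorem 1).
- We recover quadratic coefficients with error of order $q\epsilon_\Omega$ (Section 4, Theorem 2). This uses a rank condition that (1) also needs but does not state (Proposition 1).
- We prove lower bounds against all randomized procedures, which determine the minimax error and the query complexity (Section 5, Theorems 3 and 4).

The proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_i$ is the $i$-th largest singular value. For a function $f$ on a set $Y$, we write $\|f\|_Y=\sup_Yf-\inf_Yf$. The constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $D$.

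## 2 Background

With $k$ classes, a classifier is summarized by its $q=k^2-k$ off-diagonal predictive rates. The feasible rates form a convex set $\mathcal R\subseteq[0,1]^q$. The uniform random classifier has rates $o=(1/k,\dots,1/k)$, so $\|o\|<1$. QPME draws its queries from a ball $\mathcal S\subseteq\mathcal R$ with center $o$ and radius $\rho\le1/2$. We allow any known compact convex query space $\mathcal Z$, such as $\mathcal S$ or $\mathcal R$.

### 2.1 Problem Setup

**Definition 1 (Oracle Query).** Given $x,y\in\mathcal Z$, an oracle with metric $\phi$ returns $\mathbf 1[\phi(x)>\phi(y)]$ if $|\phi(x)-\phi(y)|>\epsilon_\Omega$. Otherwise its answer is arbitrary and may depend on the history. We say that $x$ *wins* if the answer is 1, and that $y$ wins if it is 0.

Our procedures take a tolerance $\epsilon\in(0,1/2]$ with $\epsilon\ge\epsilon_\Omega$. The winner's value is thus at least the loser's value minus $\epsilon$.

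**Definition 2 (Preference Error).**
$$\operatorname{err}_{\mathcal Z}(\hat\phi,\phi)=\sup\{\phi(x)-\phi(y):x,y\in\mathcal Z,\ \hat\phi(x)\le\hat\phi(y)\}.$$

If this error is $\kappa$, then $\hat\phi$ correctly ranks every pair whose true gap exceeds $\kappa$. In particular, minimizing $\hat\phi$ over any subset of $\mathcal Z$ gives excess cost at most $\kappa$.

### 2.2 Performance Metrics

Let $V$ be a known $N$-dimensional space of polynomials of degree at most $D$ on $\mathcal Z$, taken modulo constants. Then $\|\cdot\|_{\mathcal Z}$ is a norm on $V$, and $N=O(q^D)$. Metrics in [1] take values in $[-1,1]$, so we assume $\phi\in V$ and $\|\phi\|_{\mathcal Z}\le2$.

A metric is *single-turn* if, along each segment, it is monotone on both sides of some point. Quadratic, quasiconvex and quasiconcave metrics are single-turn.

**Definition 3 (Quadratic Metric).** A normalized quadratic metric is $\phi(r)=\langle a,r\rangle+\frac12r^TBr$, with $B$ symmetric and $\|a\|^2+\|B\|_F^2=1$. Its *conditioning* is $s=\sigma_2([a\ B])$.

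**Proposition 1.** There are two normalized, 1-Lipschitz quadratic metrics, with gradients that vanish nowhere on $[0,1]^q$, whose noiseless oracles coincide and whose matrices $B$ are at distance $1/\sqrt5$.

The assumptions listed for (1) therefore do not suffice to identify the coefficients. When $s=0$, all gradients are parallel, and the difference of slope ratios by which QPME divides is zero or undefined. So QPME also requires $s>0$. Our bound on the preference error needs no such condition.

### 2.3 Geometry of the Query Space

An *$(m,\Gamma)$-design* is a set $X\subseteq\mathcal Z$ of at most $m$ points such that $\|\theta\|_{\mathcal Z}\le\Gamma\|\theta\|_X$ for all $\theta\in V$. We take $\Gamma\ge1$.

Fix an integer $1\le L\le q$. Split a Euclidean space of dimension at most $q$ into $b\le2q/L$ orthogonal blocks of dimension at most $L$. In the unit sphere of each block, choose a $1/2$-net of size at most $5^L$. The union $U$ of these nets is an *$L$-block net*. For the projection $\Pi$ onto any block and any vector $z$,
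$$\|\Pi z\|\le2\max_{u\in U}|\langle u,z\rangle|.\tag{2}$$

**Lemma 1 (Designs).**

(a) Every $(\mathcal Z,V)$ has a design with $m=2N+1$ and $\Gamma=C\sqrt N$.

(b) If $\mathcal Z$ is a $q$-dimensional ball, there is a design with $m=O(5^{DL}q^D)$ and $\Gamma=C(q/L)^{D/2}$.

## 3 Polynomial Metric Elicitation

**Algorithm 1** takes a design $X$, the tolerance $\epsilon$ and a failure probability $\delta\in(0,1/2]$. It has three parts and uses the parameters
$$\Lambda=6(D+1),\qquad\tau=13(D+1)\Gamma\epsilon,\qquad\lambda=2\Lambda\tau,\qquad\mu=(\Lambda+2)\lambda.$$
If $\mu\ge1$, it outputs $0$.

### 3.1 Part 1: Reducing the Dimension

Find $x^-,x^+\in X$ whose values are within $5\epsilon$ of $\min_X\phi$ and $\max_X\phi$ (Lemma 2, Appendix B). Let $\gamma(t)=(1-t)x^-+tx^+$.

For each $x\in X$, bisect $[0,1]$ as follows. Compare $x$ with $\gamma$ at the current midpoint. Keep the right half if $x$ wins, and the left half otherwise. Stop when the length is at most $\epsilon/(2D^2)$, and let $t_x$ be the left end. Define
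$$\mathcal P=\{\theta\in V:\ \|\theta\|_{\mathcal Z}\le2,\ \ |\theta(x)-\theta(\gamma(t_x))|\le6\epsilon\ \text{ for all }x\in X\}.$$

Let $\pi\theta=\theta\circ\gamma-\theta(\gamma(0))$ and $n=\dim\pi V\le D$. Choose $\theta_1,\dots,\theta_n\in\mathcal P$ to maximize $|\det(\pi\theta_1,\dots,\pi\theta_n)|$ in a fixed basis of $\pi V$. Let $W$ be their span. If $W=\{0\}$, output $0$.

### 3.2 Part 2: Eliciting Indifferences

Maintain a convex body $K\subset W$, initially $\{\theta\in W:\|\theta\|_{\mathcal Z}\le4\}$. The symbol $\psi$ always denotes its current centroid.

- A pair $(x,y)$ is *$\zeta$-open* if $\theta(x)-\theta(y)$ varies by more than $\Lambda\zeta$ as $\theta$ ranges over $K$.
- To *cut* with winner $x$ and loser $y$ is to intersect $K$ with $\{\theta:\theta(x)-\theta(y)\ge-2\tau\}$.
- The subroutine *Settle*$(\zeta)$ repeatedly finds a $\zeta$-open pair with $|\psi(x)-\psi(y)|\le\zeta$, queries it and cuts. It stops when no such pair remains.

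Run *Settle*$(\tau)$ and call the resulting centroid $\psi_1$. Let $\gamma_1:[0,1]\to\mathcal Z$ be the segment from a minimizer to a maximizer of $\psi_1$.

### 3.3 Part 3: Eliciting the Order

It remains to learn where the metric rises and falls along $\gamma_1$. Let $p=\psi\circ\gamma_1$. Its *breakpoints* are $0$, $1$ and, if $p$ is nonconstant, the zeros of $p'$ in $(0,1)$. We define *test intervals* in one of two modes.

*General mode.* The test intervals are the dyadic intervals $I\subseteq[0,1]$ of two kinds:

- coarse ones, with $|I|\ge\mu^{1/3}/4$;
- fine ones, with $|I|\ge\mu/4$ and distance at most $4|I|$ from a breakpoint.

*Single-turn mode.* First run two ternary searches along $\gamma_1$, once only. Each starts from $[0,1]$, compares the ends of the middle third, and discards an outer third, until the length is at most $\epsilon$. One search discards the third on the winner's side, and the other on the loser's side. Each returns a point of its last interval. These two points and the breakpoints divide $[0,1]$ into the test intervals.

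In either mode, repeat the following round.

1. Run *Settle*$(\lambda)$.
2. Compare the images under $\gamma_1$ of the two ends of each current test interval, reusing earlier answers.
3. If one of these pairs is $\lambda$-open and its winner $x$ and loser $y$ satisfy $\psi(x)\le\psi(y)$, cut with that pair. Otherwise output $\hat\phi=\psi$.

## 4 Eliciting Quadratic Coefficients

Rescale $\mathcal S$ to the unit ball and put
$$f(x)=\phi(o+\rho x)-\phi(o)=\langle g,x\rangle+x^THx,\qquad g=\rho(a+Bo),\quad H=\rho^2B/2.\tag{3}$$
We call $M=[g\ H]$ the *matrix* of $f$. For $\|u\|,\|v\|\le1$ and $\bar u=(1,u)$,
$$f\big(\tfrac{u+v}2\big)-f\big(\tfrac{u-v}2\big)=v^TM\bar u.\tag{4}$$

**Algorithm 2** finds a small subspace on which $f$ is well conditioned, and uses it to put many low-dimensional estimates on a common scale. All its calls to Algorithm 1 use single-turn mode, with $V$ the space of all quadratics.

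1. Run Algorithm 1 on the unit ball with the design of Lemma 1(b). Let $w=w_1,w_2$ and $z_1,z_2$ be the top two left and right singular vectors of the output's matrix. Let $E$ be the span of $w_1,w_2$ and of $z_1,z_2$ with their first coordinates deleted.
2. Let $U$ be an $L$-block net of $w^\perp$. For each $u,v\in U$, run Algorithm 1 on the unit ball of $F=F(u,v)=E+\operatorname{span}(u,v)$. Since $\dim F\le6$, a design with $m,\Gamma=O(1)$ is available. Find $x^\pm$ by comparing all its pairs. Scale the output's matrix $\tilde A_F$ so that $w^T\tilde A_Fz_1=1$.
3. Choose $\hat M=[\hat g\ \hat H]$ with $\hat H$ symmetric. Copy the entries $w^T\hat g$ and $w^T\hat Hw$ from any one $\tilde A_F$. Choose the rest to minimize
$$\max\big\{|v^T(\hat M-\tilde A_{F(u,v)})z|:\ u,v\in U,\ z\in\{(1,0),(0,w),(0,u)\}\big\}.$$
4. Convert $\hat M$ to coefficients by inverting (3), and normalize them to get $(\hat a,\hat B)$.

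## 5 Guarantees

A run that exceeds its stated budget or meets an undefined step is halted. This can happen only on the failure event.

**Theorem 1 (Preference Order).** Let $\phi\in V$ satisfy $\|\phi\|_{\mathcal Z}\le2$, and let $X$ be an $(m,\Gamma)$-design. With probability at least $1-\delta$, Algorithm 1 in general mode returns $\hat\phi\in V$ with
$$\operatorname{err}_{\mathcal Z}(\hat\phi,\phi)\le C\Gamma\epsilon$$
after $O\big(m\log\frac1{\epsilon\delta}+(\Gamma\epsilon)^{-1/3}\big)$ queries. If $\phi$ is single-turn, single-turn mode gives the same guarantee after $O\big(m\log\frac1{\epsilon\delta}\big)$ queries.

By Lemma 1(a), every quadratic metric is thus elicited on all of $\mathcal R$ with error $O(q\epsilon)$, using $O(q^2\log(1/\epsilon))$ queries for constant $\delta$. No enclosed sphere is needed. The excess-cost bound in [1, Appendix D] is at best of order $q^{5/2}\epsilon_\Omega^{1/4}$. The theorem also covers the fair quadratic metrics of [1], which lie in a space of dimension $O(G^2q^2)$ for $G$ groups.

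**Theorem 2 (Coefficients).** Let $\phi$ be a normalized quadratic metric with conditioning $s>0$. Let $1\le L\le q$ and $\epsilon\le c\rho^2sL/q$. With probability at least $1-\delta$, after $O\big(25^Lq^2\log\frac1{\epsilon\delta}\big)$ queries in $\mathcal S$, Algorithm 2 achieves
$$\|a-\hat a\|+\|B-\hat B\|_F\le C\,\frac{\epsilon}{\rho^2}\Big(\frac q{\sqrt L}+\frac1{\rho s}\Big).$$

Algorithm 2 does not need to know $s$. To compare with (1), which hides $\rho$ and the regularity constants, fix $\rho$ and $s$ and take $L=1$. The error is then $O(q\epsilon)$ for every $\epsilon\ge\epsilon_\Omega$, since this bound is trivial when the condition on $\epsilon$ fails.

The next two theorems concern arbitrary randomized procedures that make at most $T\ge1$ queries in $\mathcal S$. We take $q,D\ge2$, and all metrics satisfy $\|\phi\|_{\mathcal S}\le2$.

**Theorem 3 (Error Lower Bounds).** For every procedure and each item below, there are a metric and a valid oracle for which the bound holds with probability at least $1/4$.

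(a) Given $0<s\le1/10$, the metric is a normalized quadratic with conditioning at least $s$, and
$$\|B-\hat B\|_F\ge c\min\Big\{1,\ \frac{\epsilon_\Omega}{\rho^2}\Big(\frac q{\sqrt{\log(2+T/q^2)}}+\frac1{\rho s}\Big)\Big\}.$$

(b) The metric is a single-turn polynomial of degree at most $D$, and
$$\operatorname{err}_{\mathcal S}(\hat\phi,\phi)\ge c\min\big\{1,\ \epsilon_\Omega\,(q/\log(8T))^{D/2}\big\}.$$

**Theorem 4 (Query Lower Bounds).** Let $\epsilon_\Omega=0$ and $\kappa\le c$. Achieving preference error at most $\kappa$ with probability $3/4$ requires

(a) $T\ge cq^D\log(1/\kappa)$ for convex metrics of degree at most $D$;

(b) $T\ge c\kappa^{-1/3}$ for cubic metrics.

These bounds match Theorems 1 and 2 up to constants in three regimes, where the success probability is fixed at $0.9$.

- **Coefficient error.** Let $0<\epsilon_\Omega\le c\rho^2s/q$ and $Cq^2\log^2(1/\epsilon_\Omega)\le T\le q^2e^q$. Take $\epsilon=\epsilon_\Omega$ and $L=\Theta(\log(T/q^2))$. Then Theorem 3(a) is the minimax rate, jointly in $q,T,\epsilon_\Omega,\rho$ and $s$.
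- **Preference error.** Let $0<\epsilon_\Omega\le1/2$ and $Cq^{D+1}\log^2(1/\epsilon_\Omega)\le T\le e^q$. Take $\epsilon=\epsilon_\Omega$ and $L=\Theta(\log T)$ in Lemma 1(b). Then Theorem 3(b) is the minimax rate for single-turn metrics.
- **Query complexity.** Let $Cq^{D/2}\epsilon_\Omega\le\kappa\le c/q$, and take $\epsilon=\Theta(\kappa q^{-D/2})$. Preference error $\kappa$ costs $\Theta(q^D\log(1/\kappa))$ queries for single-turn metrics. For the class of all metrics of degree at most $D$, with $D\ge3$, it costs $\Theta(q^D\log(1/\kappa)+\kappa^{-1/3})$.

## 6 Related Work

The closest work is [1, 2], from which we take the model and the problem. Its lower bound [1, Theorem 6.2] counts bits and does not involve the noise. Theorem 4(a) adapts that counting argument.

Linear utilities have been elicited from comparisons in [3, 4]. In optimization, comparisons have been used to estimate normalized gradients [5] and, with $\tilde O(q^2)$ queries, normalized Hessians [6]. We are not aware of earlier minimax rates for quadratic or polynomial metrics under Definition 1.

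Several of our tools are known. Maximum selection with imprecise comparisons is studied in [7, 8], and Lemma 2 is a simple version of their randomized methods. Lemma 1(a) follows directly from [9]. Measuring utility by indifference to points on a line goes back to Wold [10]. The determinant maximization in Part 1 is the proof of Auerbach's lemma. Centroid cuts are due to Levin and Newman [11], and cutting-plane elicitation appears in [12]. Trade-offs of the form $\sqrt{n/\log(T/n)}$ are classical in polytope approximation [13]. Theorem 3(b) hides a random direction below the noise, as in lower bounds for erroneous value oracles [14]. Theorem 4(b) uses the hidden-interval idea from active learning [15].

## 7 Discussion, Limitations, and Future Work

The fourth-root dependence on the noise in (1) is avoidable, and the correct dependence is linear. For preference recovery, a higher degree costs a larger power of the dimension and, for general metrics, an additive $\kappa^{-1/3}$ queries.

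Our guarantees concern queries only. We make no claim about running time, since Algorithm 1 optimizes polynomials over $\mathcal Z$. The procedures need an upper bound on $\epsilon_\Omega$, as QPME does to ensure $\varrho\gg\epsilon_\Omega$. The lower bounds are for queries in a ball, and particular feasible sets may allow better rates. We have not optimized the dependence on $D$. For budgets just below the ranges in Section 5, logarithmic gaps remain.

## Appendix A: Proofs of Section 2

**Proof of Proposition 1.** Take $(r_1-\beta r_1^2/2)/\sqrt{1+\beta^2}$ with $\beta=0$ and $\beta=1/2$. Both are functions of $r_1$ with derivative in $(0,1]$ on $[0,1]$, so they order all pairs identically. Their entries $B_{11}$ are $0$ and $-1/\sqrt5$. ∎

**Proof of Lemma 1.** (a) Theorem 2 of [9] states that for every $N$-dimensional space of bounded functions on a set, there are points $x_1,\dots,x_{2N}$ such that $\sup|\theta|\le42\big(\sum_i|\theta(x_i)|^2\big)^{1/2}$ for all $\theta$ in the space. Apply it to the representatives of $V$ that vanish at a fixed point $x_0$, and add $x_0$ to the design.

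(b) Rescale to the unit ball. For an $L$-block net $U$, let
$$X=\{(u_1+\dots+u_D)/D:\ u_i\in U\cup\{0\}\}.$$
Write $\theta(x)-\theta(0)=\sum_{j=1}^DA_j(x,\dots,x)$ with $A_j$ symmetric and $j$-linear. Fix $u_1,\dots,u_j\in U$. The polynomial $t\mapsto\theta(\sum_it_iu_i/D)-\theta(0)$ is bounded by $\|\theta\|_X$ on the nonnegative integer vectors with sum at most $D$. These nodes determine a polynomial of degree at most $D$, so its coefficients are $O(\|\theta\|_X)$.

The coefficient of $t_1\cdots t_j$ is $j!D^{-j}A_j(u_1,\dots,u_j)$. By (2), $\|z\|\le2\sqrt b\max_{u\in U}|\langle u,z\rangle|$. Applying this in each argument bounds $A_j$ on unit vectors by $C(2\sqrt b)^j\|\theta\|_X$. Summing over $j$ proves the claim. ∎

## Appendix B: Proof of Theorem 1

If $\mu\ge1$, the error is at most $2\le2\mu$. Assume $\mu<1$. We use three facts about a univariate polynomial $h$ of degree at most $D$.

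- **(P1)** On $[0,1]$, $|h'|\le D^2\|h\|_{[0,1]}$. This is Markov's inequality.
- **(P2)** If $I\subseteq J$ are intervals with $|I|\ge|J|/4$, then $\|h\|_J\le C\|h\|_I$. This follows from Lagrange interpolation on $I$.
- **(P3)** If $h'$ vanishes at both ends of $J\subseteq[0,1]$, then $\|h\|_J\le C|J|^3\|h\|_{[0,1]}$. Indeed, $|h'|\le|J|^2\max|h'''|$ on $J$, and iterating (P1) bounds $h'''$.

**Lemma 2.** The points $x^\pm$ can be found with probability at least $1-\delta$ using $O(m\log(1/\delta))$ queries.

*Proof.* In a round robin, a point with the most wins beats every other point directly or through one intermediary. Its value is therefore within $2\epsilon$ of the largest.

Let $b=\lceil4\sqrt m\rceil$. In one trial, assign the points of $X$ independently and uniformly to $b$ groups. Scan each group, keeping the running winner. Then hold a round robin among the group winners and $b$ uniformly sampled points. This takes $O(m)$ queries.

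Let $Y$ be the set of points within $\epsilon$ of the maximum. If $|Y|\le\sqrt m$, then with probability at least $3/4$ a fixed maximizer shares its group with no other point of $Y$, and so wins its group. Otherwise the sample meets $Y$ with probability at least $1-e^{-4}$. In either case the trial returns a point within $3\epsilon$ of the maximum with probability at least $3/4$.

Run $r=\lceil\log_4(2/\delta)\rceil$ trials and hold a round robin among their distinct outputs. This costs at most $\min(r,m)^2\le rm$ more queries, and gives $x^+$ with probability at least $1-\delta/2$. The minimum is symmetric. ∎

Condition on this event. The rest of the proof is deterministic.

**Lemma 3.** Some $\tilde\phi\in W$ satisfies $\|\phi-\tilde\phi\|_{\mathcal Z}\le\tau-\epsilon$.

*Proof.* The bisection interval $[t,t']$ for $x$ always satisfies
$$\phi(\gamma(t))-5\epsilon\le\phi(x)\le\phi(\gamma(t'))+5\epsilon.$$
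This does not require monotonicity along $\gamma$. By (P1), $\phi\in\mathcal P$.

The set $\mathcal P$ is a compact neighborhood of $0$ in $V$, so the maximal determinant is nonzero. By maximality and Cramer's rule, $\pi\phi=\sum_jc_j\pi\theta_j$ with $|c_j|\le1$. Put $\tilde\phi=\sum_jc_j\theta_j$ and $e=\phi-\tilde\phi$. Then $e$ is constant on $\gamma$, and $|e(x)-e(\gamma(t_x))|\le6(D+1)\epsilon$ for all $x\in X$. Hence $\|e\|_{\mathcal Z}\le\Gamma\|e\|_X\le12(D+1)\Gamma\epsilon\le\tau-\epsilon$. ∎

If $W=\{0\}$, this gives $\|\phi\|_{\mathcal Z}\le\tau$, and the theorem follows. Assume $W\ne\{0\}$.

**Lemma 4.** The body $K$ always contains $\tilde\phi$, and there are $O(\log(4/\tau))$ cuts.

*Proof.* If $x$ wins against $y$, then $\tilde\phi(x)-\tilde\phi(y)\ge-\tau$. So the ball of radius $\tau$ about $\tilde\phi$ in $W$, which lies in the initial body, survives every cut. The volume of $K$ thus stays at least $(\tau/4)^n$ times its initial value.

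At each cut, the functional $\ell(\theta)=\theta(x)-\theta(y)$ has width $\omega>\Lambda\zeta$ on $K$ and satisfies $\ell(\psi)\le\zeta$, for some $\zeta\ge\tau$. The Minkowski–Radon inequality for centroids gives $\ell(\psi)-\min_K\ell\ge\omega/(n+1)\ge\omega/(D+1)$. Shrink $K$ by the factor $1/(2D+2)$ toward a minimizer of $\ell$. On the shrunken copy,
$$\ell\le\ell(\psi)-\omega/(2D+2)<\zeta-3\zeta\le-2\tau.$$
The cut removes this copy, and hence at least a fraction $(2D+2)^{-D}$ of the volume. ∎

**Query count.** Part 1 uses $O(m\log\frac1{\epsilon\delta})$ queries. By Lemma 4, there are $O(\log(4/\tau))$ rounds and $O(\log(4/\tau))$ queries inside *Settle*. Single-turn mode adds $O(\log(1/\epsilon))$ queries for the two searches and $O(1)$ per round. General mode adds $O(\mu^{-1/3})$ coarse tests in total and $O(\log(4/\mu))$ fine tests per round. Since $\log^2(4/\tau)=O(\tau^{-1/3})$, the stated counts follow.

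**Correctness.** Let $\psi$ be the output. The stopping conditions imply two properties.

- **(A)** If $|\psi(x)-\psi(y)|\le\lambda$, then $|\phi(x)-\phi(y)|\le\mu$.
- **(B)** If $(x,y)$ is a final test pair with $\psi(x)\le\psi(y)$, then $\phi(x)-\phi(y)\le\mu$.

For (A), the pair is not $\lambda$-open and $\psi,\tilde\phi\in K$, so the gap is at most $\lambda+\Lambda\lambda+\tau\le\mu$. For (B), either $y$ won, and the gap is at most $\epsilon$, or the pair is not $\lambda$-open, and the same estimate applies.

Let $h=\phi\circ\gamma_1$ and $p=\psi\circ\gamma_1$.

**Lemma 5.** If $p(t)\le p(t')$, then $h(t)-h(t')\le C\mu$.

*Proof.* The claim is trivial if $h$ is constant. By (A), we may also assume $p(t)<p(t')$. The breakpoints divide $[0,1]$ into at most $D$ *pieces*, on each of which $p$ is strictly monotone. We first treat $t,t'$ in the same piece.

*General mode.* Split the piece at the zeros of $h'$ into at most $D$ intervals. It suffices to show $\|h\|_J\le C\mu$ for each such interval $J$ on which $h$ and $p$ move in opposite directions.

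If $|J|<\mu$, use (P1). If both ends of $J$ are zeros of $h'$ and $|J|<\mu^{1/3}$, use (P3). Otherwise choose a dyadic interval $I\subseteq J$ with $|I|\ge|J|/4$. Either $|J|\ge\mu^{1/3}$ and $I$ is a coarse test interval, or an end of $J$ is a breakpoint and $I$ is a fine one. Then (B) gives $\|h\|_I\le\mu$, and (P2) gives $\|h\|_J\le C\mu$.

*Single-turn mode.* Suppose $h$ is nonincreasing before $t^*\in[0,1]$ and nondecreasing after it. The other case is symmetric and uses the other search. Consider the search that discards the winner's side. Let $I$ be its last interval that contains $t^*$, and let $\hat t\in I$ be its output.

If $I$ is the final interval, then $\|h\|_I\le C\epsilon$ by (P1). Otherwise $t^*$ lies in the discarded third. Then $h$ is monotone on the middle third and its lower end won, so $h$ varies there by at most $\epsilon$. By (P2), again $\|h\|_I\le C\epsilon$.

Consequently, on each side of $\hat t$, the function $h$ is within $C\epsilon$ of a monotone function. On a test interval, any drop of $h$ in the direction of increasing $p$ is therefore at most $C\epsilon$ plus the positive part of the drop between its ends. By (B), this is at most $C\mu$. A piece consists of at most three test intervals, which proves the claim within a piece.

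*Different pieces.* The values of $p$ at the breakpoints divide $[p(t),p(t')]$ into at most $D+2$ ranges. Each range lies in the image of a single piece. Travel from $t$ to $t'$ by crossing each range inside such a piece, and by jumping between points with equal values of $p$. A crossing lowers $h$ by at most $C\mu$. By (A), a jump lowers it by at most $\mu$. ∎

For $x\in\mathcal Z$, choose $x^\circ$ on $\gamma_1$ with $\psi_1(x^\circ)=\psi_1(x)$. This pair was not $\tau$-open at the end of Part 2. From then on, every $\theta\in K$ satisfies $|\theta(x)-\theta(x^\circ)|\le\Lambda\tau$. This holds in particular for the output $\psi$ and for $\tilde\phi$, so $|\phi(x)-\phi(x^\circ)|\le(\Lambda+1)\tau$.

Now suppose $\psi(x)\le\psi(y)$. Then $\psi(x^\circ)\le\psi(y^\circ)+\lambda$. Either Lemma 5 or (A) gives $\phi(x^\circ)-\phi(y^\circ)\le C\mu$. Hence $\phi(x)-\phi(y)\le C\mu=O(\Gamma\epsilon)$. ∎

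## Appendix C: Proof of Theorem 2

By (4), if a quadratic with matrix $A$ has preference error at most $\Delta$ for $f$, then
$$v^TA\bar u\le0\ \Longrightarrow\ v^TM\bar u\le\Delta\qquad(\|u\|,\|v\|\le1).\tag{5}$$
The next lemma turns this into an estimate of $M$. All rows but one are determined to the order of $\Delta$.

**Lemma 6.** Let $\sigma_i=\sigma_i(M)$, and suppose (5) holds with $0<\Delta\le c\sigma_2$. Let $w_i,z_i$ be the left and right singular vectors of $A$, and let $P=I-w_1w_1^T$. After multiplying $A$ by a positive scalar,
$$\|P(M-A)\|\le C\Delta,\qquad\|M-A\|\le C\Delta\,\sigma_1/\sigma_2.$$
Moreover, $\|PM\|\le2\sigma_2$ and $w_1^TMz_1\ge\sigma_1/2$. The singular values of the matrix $(w_i^TMz_j)_{i,j\le2}$ are at least $\sigma_1/2$ and $\sigma_2/2$.

*Proof.* Let $\alpha_i=\sigma_i(A)$. Applying (5) to $\pm v\perp A\bar u$ shows that $M\bar u$ is within $\Delta$ of the span of $A\bar u$. Averaging over $\pm u$ shows that every matrix $Y$ with $q+1$ columns satisfies
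$$\|Y\|\le\sqrt2\max_{\|u\|\le1}\|Y\bar u\|.\tag{6}$$
If $\alpha_2=0$, these facts give $\sigma_2\le\|PM\|\le\sqrt2\Delta$, a contradiction. So $\alpha_2>0$.

Consider the vector-valued quadratic form $Q(z)=Az\wedge Mz$, where $\|x\wedge y\|$ is the area spanned by $x$ and $y$. We have $\|Q(1,u)\|\le\sqrt2\alpha_1\Delta$. Evaluating at $0$ and $\pm u$ bounds the parts of degree 0, 1 and 2 in $u$ separately. Hence $\|Q(z)\|\le C\alpha_1\Delta$ for all unit $z$.

Put $t=w_1^TMz_1/\alpha_1$ and $R=M-tA$. Then $Q(z)=Az\wedge Rz$, and polarization gives, for unit $z,z'$,
$$\|Az\wedge Rz'+Az'\wedge Rz\|\le C\alpha_1\Delta.\tag{7}$$
Since $Rz_1\perp w_1$, taking $z=z'=z_1$ gives $\|Rz_1\|\le C\Delta$. Taking $z=z_1$ and arbitrary $z'$ then gives $\|PR\|\le C\Delta$.

Write $R=w_1\xi^T+PR$. Now (7) implies
$$\|\langle\xi,z'\rangle PAz+\langle\xi,z\rangle PAz'\|\le C\alpha_1\Delta.$$
Taking $z=z'=z_2$ gives $\alpha_2|\langle\xi,z_2\rangle|\le C\alpha_1\Delta$. Since $\|PA\|=\alpha_2$, taking $z=z_2$ and arbitrary $z'$ gives $\alpha_2\|\xi\|\le C\alpha_1\Delta$. Thus, for an absolute constant $C_0\ge1$,
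$$\|PR\|\le C_0\Delta,\qquad\|R\|\le C_0\Delta\,\alpha_1/\alpha_2.\tag{8}$$

We have $\sigma_2\le\|PM\|\le|t|\alpha_2+C_0\Delta$. If $c\le1/(11C_0)$, this yields $|t|\alpha_2\ge10C_0\Delta$. Rescale $A$ so that $|t|=1$. Then
$$\|PR\|\le\alpha_2/10,\qquad\|R\|\le\alpha_1/10,\qquad\Delta\le\alpha_1/10.$$
By (6), there are $u,v$ with $v^TA\bar u\le-\alpha_1/\sqrt2$. If $t=-1$, then $v^TM\bar u\ge\alpha_1/\sqrt2-\sqrt2\alpha_1/10>\Delta$, contradicting (5). So $t=1$.

Finally, $(w_i^TMz_j)_{i,j\le2}=\operatorname{diag}(\alpha_1,\alpha_2)(I+Y)$, where each entry of $Y$ is at most $1/10$ in absolute value. The singular values of this matrix are at least $0.8\alpha_1$ and $0.8\alpha_2$. Also $\|M\|\le1.1\alpha_1$ and $\|PM\|\le1.1\alpha_2$. Hence $0.8\alpha_i\le\sigma_i\le1.1\alpha_i$ for $i=1,2$, and $w_1^TMz_1\ge0.9\alpha_1$. Together with (8), this proves all claims. ∎

**Proof of Theorem 2.** Since $\|a+Bo\|\le\sqrt2$ and $\rho\le1/2$, we have $\|\phi\|_{\mathcal S}\le2\sqrt2\rho+\rho^2\le2$. Also
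$$M=[a\ B]\begin{pmatrix}1&0\\o&I\end{pmatrix}\begin{pmatrix}\rho&0\\0&\rho^2I/2\end{pmatrix}.\tag{9}$$
The middle factor and its inverse have norm at most 2. So $\sigma_1\le2\rho$, $\sigma_2\ge\rho^2s/4$, and $\chi:=\sigma_1/\sigma_2\le8/(\rho s)$.

*Step 1.* By Theorem 1, with probability at least $1-\delta$, (5) holds with $\Delta=Cq\epsilon/L$. The condition on $\epsilon$ makes Lemma 6 applicable. Let $P=I-ww^T$ and $\beta=w^TMz_1\ge\sigma_1/2$.

*Step 2.* These calls cannot fail, and together they use $O(|U|^2\log(1/\epsilon))$ queries. With Lemma 1(b), this gives the stated query count.

The matrix $M_F$ of $f|_F$ is the compression of $M$ to a map $\mathbb R\oplus F\to F$. Since $E\subseteq F$, Lemma 6 gives $\sigma_i(M_F)\in[\sigma_i/2,\sigma_i]$ for $i=1,2$. The call on $F$ has error $C\epsilon$. Since $L\le q$, Lemma 6 applies to it as well.

We obtain a positive multiple $A_F$ of the output's matrix and a projection $P_F$ of corank one in $F$. With $R_F=M_F-A_F$,
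$$\|R_F\|\le C\chi\epsilon,\qquad\|P_FR_F\|\le C\epsilon,\qquad\|P_FM_F\|\le2\sigma_2.$$
Since $w\in F$, also $\|PM_F\|\le2\sigma_2$. The vector $M_Fz_1$ has norm at least $\beta\ge\sigma_1/2$ and lies within $2\sigma_2$ of the kernels of both $P$ and $P_F$. Therefore $\|P-P_F\|\le8/\chi$ on $F$, which gives $\|PR_F\|\le C\epsilon$.

Let $\beta_F=w^TA_Fz_1$. Then $|\beta_F/\beta-1|\le\|R_F\|/\beta\le C\epsilon/\sigma_2\le1/2$, and
$$\beta\tilde A_F-M_F=(\beta/\beta_F-1)M_F-(\beta/\beta_F)R_F.$$
It follows that
$$\|\beta\tilde A_F-M_F\|\le C\chi\epsilon,\qquad\|P(\beta\tilde A_F-M_F)\|\le C\epsilon.\tag{10}$$

*Step 3.* Since $U\perp w$, the objective does not depend on the two copied entries. By (10), its value at $M/\beta$ is at most $C\epsilon/\beta$, and so is its minimum. Write $\beta\hat M-M=[e\ Y]$. Then for all $u,v\in U$,
$$|v^Te|,\ |v^TYw|,\ |v^TYu|\le C\epsilon,\qquad|w^Te|,\ |w^TYw|\le C\chi\epsilon.$$

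By (2), each of the $b$ blocks of $Pe$ and of $PYw$ has norm $O(\epsilon)$. Applying (2) twice, each of the $b^2$ blocks of $PYP$ has operator norm $O(\epsilon)$, and hence Frobenius norm $O(\sqrt L\,\epsilon)$. Since $Y$ is symmetric,
$$\|\beta\hat M-M\|_F\le C\epsilon\big(\chi+\sqrt b+b\sqrt L\big)\le C\epsilon\big(\chi+q/\sqrt L\big).$$

*Step 4.* By (9), inverting (3) multiplies this error by at most $4/\rho^2$. Normalization removes the positive factor $\beta$ and at most doubles the error. ∎

## Appendix D: Proofs of the Lower Bounds

Whenever we draw the metric from a prior, we fix the procedure's random seed. Averaging over the seed then yields one metric that is hard for the randomized procedure.

**Proof of Theorem 3(a).** Assume $\epsilon_\Omega>0$. It suffices to prove the bound for each of the two summands separately.

*First summand.* Let $B_0=\operatorname{diag}(1,1,0,\dots,0)/\sqrt2$. The symmetric matrices orthogonal to $B_0$ in the Frobenius inner product form a space of dimension $n=q(q+1)/2-1\ge q^2/2$. Set
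$$\nu=\min\Big\{\frac1{\sqrt{8n}},\ \frac{\epsilon_\Omega}{2\rho^2\sqrt{\log(2+8T/n)}}\Big\}.$$
Draw $G$ from $N(0,\nu^2I_n)$ on this space, conditioned on $\|G\|_F\le1/2$. The conditioning event has probability at least $1/2$.

The metric is the normalization of $\frac12(r-o)^T(B_0+G)(r-o)$. The normalizing divisor lies in $[1,2]$, so the conditioning is at least $(1/\sqrt2-1/2)/2>1/10$.

For any query, the unnormalized gap $\ell(G)$ is affine and $\rho^2$-Lipschitz in $G$. The oracle's *default* answer follows the sign of the posterior mean of $\ell$, with zero counted as positive. It gives this answer unless $\ell(G)$ has the opposite sign and magnitude above $\epsilon_\Omega$. This oracle is valid, because normalization only shrinks gaps.

Each answer restricts $G$ to a half-space. Every posterior is thus a Gaussian restricted to a convex set. By Caffarelli's theorem [16], such a measure is the image of $N(0,\nu^2I_n)$ under a 1-Lipschitz map. Gaussian concentration then bounds the conditional probability of a non-default answer by
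$$p=\exp\big(-\epsilon_\Omega^2/(2\nu^2\rho^4)\big)\le(n/8T)^2.$$

The conditional entropy of each answer is at most $2\sqrt p$ nats, so the transcript has entropy at most $n/4$. By Markov's inequality, with probability at least $3/4$ the transcript is one whose probability is at least $e^{-n}$. There are at most $e^n$ such transcripts.

The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence any ball of radius $\nu\sqrt n/20$ has prior mass at most $2(\sqrt e/20)^n$. Any estimate of $G$ is therefore within this radius with probability at most
$$\tfrac14+2(e^{3/2}/20)^n<\tfrac12.$$

If $\|\hat B-B\|_F\le\xi\le1/4$, then $\hat B/\langle\hat B,B_0\rangle-B_0$ is within $9\xi$ of $G$. Thus $\|\hat B-B\|_F\ge\nu\sqrt n/180$ with probability at least $1/2$, as required.

*Second summand.* For $\beta\in[0,1]$, let
$$\phi_\beta(o+y)=y_1+\beta y_1^2/2+2sy_2^2.$$
Its normalizing divisor lies in $[1/2,2]$. Before normalization, $\sigma_2([a+Bo\ \ B])=4s$. By the norm bound following (9), the normalized metric has conditioning at least $s$.

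On $\mathcal S$ we have $|\phi_0|<1$, so $\phi_0+\beta\phi_0^2/2$ is a strictly increasing function of $\phi_0$. It differs from $\phi_\beta$ by
$$\beta\,|2sy_1y_2^2+2s^2y_2^4|\le3\beta s\rho^3.$$
Take $\beta=\min\{1,\epsilon_\Omega/(12s\rho^3)\}$. Then the noiseless oracle of $\phi_0$ is valid for both normalized metrics. Their entries $B_{11}$ differ by at least $\beta/2$. For one of them, the error is at least $\beta/4$ with probability at least $1/2$. ∎

In the remaining proofs, $\mathcal S$ is rescaled to the unit ball.

**Proof of Theorem 3(b).** Let $t^2=2\log(8T)/q$ and $\alpha=\min\{1,\epsilon_\Omega/(2t^D)\}$. Take $\phi(x)=\pm\alpha\langle w,x\rangle^D$, with a uniform sign and a uniform unit vector $w$. This metric is single-turn. The oracle answers 0 whenever that is allowed.

Consider the at most $2T$ points queried when all answers are 0. Each satisfies $\Pr(|\langle w,x\rangle|>t)\le2e^{-qt^2/2}=1/(4T)$. So with probability at least $1/2$, all these queries have gap at most $2\alpha t^D\le\epsilon_\Omega$. The output is then the same for both signs. For one sign, the pair $\{w,0\}$ shows that the preference error is at least $\alpha$. ∎

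**Proof of Theorem 4.** (a) Write $x=(x_1,z)$. The polynomials $p(z)$ of degree at most $D$ with $p(0)=0$ form a space of dimension $n\ge cq^D$. Give it the norm $\max_{\|z\|\le1/2}|p(z)|$. Applying (P2) and (P1) along lines shows that a sufficiently small constant bound on this norm ensures $|p|\le1/4$ and $\|\nabla^2p\|\le1$ on the unit ball. For such $p$, the metric
$$\phi_p(x)=\big(x_1+\|z\|^2+p(z)\big)/3$$
is convex and takes values in $[-1,1]$.

By a volume argument, there are at least $(c/\kappa)^n$ such polynomials at mutual distance greater than $6\kappa$. For two of them, $p$ and $\bar p$, choose $\|z\|\le1/2$ with $|p(z)-\bar p(z)|>6\kappa$. Put $t=\|z\|^2+(p(z)+\bar p(z))/2$. On the pair $(0,z),(t,0)$, the two metrics have opposite gaps, each of magnitude greater than $\kappa$.

Thus an output succeeds for at most one metric of the family. There are at most $2^T$ outputs, so $2^T\ge\frac34(c/\kappa)^n$.

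(b) Let $\omega=(2\kappa)^{1/3}$ and $h(t)=t^3-3\omega^2t$. Choose $J\ge c/\omega$ centers $t_j\in[-1/2,1/2]$, spaced $5\omega$ apart. Put $\phi_j(x)=h(x_1-t_j)/4$, which takes values in $[-1,1]$ for small $\kappa$. We have
$$h(t)-h(t')=(t-t')(t^2+tt'+t'^2-3\omega^2),\qquad t^2+tt'+t'^2\ge\tfrac34\max(t^2,t'^2).$$
So $\phi_j$ answers exactly as the metric $x_1$ does, unless both first coordinates lie in the window $[t_j-2\omega,t_j+2\omega]$. The windows are disjoint. Hence, for all but at most $T$ indices $j$, the transcript equals that of the metric $x_1$.

From $x_1=t_j-\omega$ to $x_1=t_j+\omega$, the metric $\phi_j$ falls by $2\kappa$, while every other $\phi_i$ rises by more than $2\kappa$. The output on the common transcript therefore succeeds for at most one index. This gives $(T+1)/J\ge3/4$. ∎
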